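\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,mathtools,hyperref}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\emn}[2]{\mathcal{E}_{#1,#2}}
\newcommand{\comp}[1]{\overline{#1}}

\begin{document}
\title{Set Cover and the Price of Uncorrelation in Congestion Team Games with Locally Shared Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Set Cover and the Price of Uncorrelation}
\institute{}
\maketitle

\begin{abstract}
In the adversarial congestion team game of Orzech and Rinard, $n$ agents cross a graph with mincut $m$ while interceptors raise edge costs. The price of uncorrelation (PoU) is the factor that the agents lose by not having a common random source. We ask what the PoU is when the agents hold independent random keys, each known to a prescribed set of at most $h$ agents. Let $\rho$ be the least number of keys that together reach every agent. Let $R$ be the PoU in the limit of strong interceptors, which is the same for the SUM and MAX costs.

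We prove that $(1-O(h/\log(m/\rho)))\rho\le R\le\rho$ whenever $m>\rho$. Thus, as the mincut grows, $R$ tends to the integral set cover number rather than to its fractional relaxation. A mincut exponential in $h$ can be necessary for this, because agents can vote over keys that not all of them hold. For $m\ge n$, we show that the largest possible value of $\rho/R$ is $\Theta(1+\log n/\log\log m)$. When $m$ is at least a large enough power of $n$, we also bound $R$ on both sides, for every distribution of keys, by approximate cover numbers. The lower bounds come from a dimension-free lemma that attributes a rare event in a product space to a single random coordinate.
\end{abstract}

\section{Introduction}
A team that plays against an adversary has to be both coordinated and unpredictable \cite{vSK97,BCDG17}. Orzech and Rinard \cite{OR23} study this tension in a routing game. Each of $n$ agents chooses an $s$--$t$ path in a directed acyclic graph $G$, and each of $k$ interceptors adds a cost $\alpha$ to one edge. The team pays either for all the edges that it uses (the SUM cost) or for its most expensive path (the MAX cost). Agents with a common random source travel together along one random path, while independent agents scatter. The ratio of the two costs is the {\it price of uncorrelation} (PoU). It is shown in \cite{OR23} that, as $\alpha\to\infty$, the PoU tends to
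\[
\emn{m}{n}=m\bigl(1-(1-1/m)^n\bigr)=\Theta(\min(m,n)),
\]
where $m$ is the mincut of $G$. On a graph with a large mincut, the PoU therefore counts the agents.

We ask what the PoU counts when some of the agents have met before. Suppose that several subgroups have each agreed on a secret random {\it key}, and that an agent may belong to many subgroups. The obvious plan is a {\it cover strategy}: fix a smallest set of keys that reaches every agent, and let each agent follow one of them. If $\rho$ keys are needed, the team moves in $\rho$ convoys. This plan ignores all the other keys. Can agents who combine their keys form fewer convoys and remain unpredictable?

We write $R_H(m)$ for the limit of the PoU as $\alpha\to\infty$, where the {\it key structure} $H$ records who holds which key. This limit depends on the graph only through $m$, and does not depend on $k$ or on the choice between the two costs (Lemma~\ref{lem:reduce}).
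\\\\
{\bf Illustrating example\ }
\begin{example}
Take three agents, with one key for each pair, so that $\rho=2$. On two parallel edges, the cover strategy has PoU $\emn{2}{2}=1.5$. This instance is equivalent to the triangular matching pennies game solved by Brice, Henzinger and Thejaswini \cite{BHT26}. Their value of about $0.2781$ gives $R_H(2)\approx1.444$, so combining keys does help. For general $m$, a direct use of Finner's inequality gives $R_H(m)\ge\emn{m}{3/2}$, where $3/2$ is the fractional cover number of the triangle. For large $m$ this leaves the interval $[3/2,2]$, and the limit turns out to be $2$.
\end{example}

\subsection{Our results}
Let $h$ be the largest number of agents that hold one key. Our first result says that cover strategies become optimal as the mincut grows, and identifies the scale at which this happens.

\begin{theorem}[Informal version of Theorem \ref{thm:limit}]
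For every key structure and every $m>\rho$,
\[
\Bigl(1-O\Bigl(\frac{h}{\log(m/\rho)}\Bigr)\Bigr)\rho\ \le\ R_H(m)\ \le\ \rho .
\]
The factor $h$ cannot be replaced by $o(h)$.
\end{theorem}

For example, if keys are shared by pairs and $m/n\to\infty$, then $R_H(m)$ is asymptotically $n$ minus the size of a maximum matching. For large fixed $h$, the theorem determines the polynomial-time approximability of $R_H(m)$ up to lower-order terms, unless $\mathrm{P}=\mathrm{NP}$ (Corollary~\ref{cor:hard}).

When keys have many holders, cover strategies can lose an unbounded factor. We find the order of this factor for all $m\ge n$, where independent agents have PoU $\Theta(n)$.

\begin{theorem}[Informal version of Theorem \ref{thm:gap}]
For $m\ge n$, the largest value of $\rho/R_H(m)$ over key structures on $n$ agents is
\[
\Theta\Bigl(1+\frac{\log n}{\log\log m}\Bigr).
\]
\end{theorem}

The third result explains where the savings come from. Call a group of agents {\it $\e$-cohesive} if, for some distribution on keys, each member holds a key drawn from it with probability at least $1-\e$. Let $\rho_\e$ be the least number of such groups that partition the team.

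\begin{theorem}[Informal version of Theorem \ref{thm:cohesive} and Corollary \ref{cor:sandwich}]
Fix $\delta\in(0,1)$, and let $m$ be at least a large enough polynomial in $n$. Every key structure satisfies
\[
(1-\delta)\rho_{\e_1}\le R_H(m)\le(1+\delta)\rho_{\e_2},
\]
where $\e_1=\Theta\bigl(\frac{\log 2h}{\log m}\bigr)$ and $\e_2=\Theta\bigl(\frac{1}{\log 2h\,\log m}\bigr)$.
\end{theorem}

Our upper bounds on $R_H(m)$ also bound the PoU at every finite $\alpha$. The lower bounds concern the limit $\alpha\to\infty$. Some such restriction is needed, since the PoU tends to $1$ as $\alpha\to0$. We have not optimized constants.

\subsection{Our techniques}
\paragraph{Attributing a rare event to one key}
Under a good strategy, the event that a given route is used is rare. An agent who takes that route knows from its own keys that the event has occurred. Lemma~\ref{lem:attr} assigns to each outcome in an event of probability $q$ one distribution on keys, the same for all agents. Roughly, an agent who knows that the event has occurred holds all but an $O(1/\log(1/q))$ fraction of this distribution. To construct it, we reveal the keys in turn and measure how much each one changes the conditional probability of the event.

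\paragraph{Rounding a strategy to a cover}
We run the strategy once and draw one key for each route in use. The expected number of keys drawn is at most the PoU of the strategy. Every agent is on some route, so, up to a correction that is cheap to repair, each agent is missed with probability $O(1/\log(1/q))$. Independent rounding of a fractional cover guarantees only a constant probability. This difference is the source of the term $\log\log m$.

\paragraph{Voting}
For the upper bounds, each key casts a random vote for or against each route, and an agent takes the route with the most votes among the keys that it holds. If every agent lacks only a few of the keys, then all of them usually see the same winner.

\subsection{Organization}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelim} contains the model and four general lemmas. Section~\ref{sec:exact} compares the PoU with $\rho$, and Section~\ref{sec:approx} compares it with $\rho_\e$. The appendices contain all the proofs.

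\section{Related Work}\label{sec:related}
\paragraph{The PoU}
Team-maxmin equilibria are due to von Stengel and Koller \cite{vSK97}, and the PoU to Basilico et al.\ \cite{BCDG17}. The game and both cost functions are from \cite{OR23}, which treats one global key and $n$ private keys. We treat all key structures. For private keys, Lemma~\ref{lem:finner} recovers the limit $\emn{m}{n}$ of \cite{OR23}.

\paragraph{Games with locally shared randomness}
Our model of keys is that of the {\it dicey games} of Brice, Henzinger and Thejaswini \cite{BHT26}, which is the closest work besides \cite{OR23}. They prove a normal form for optimal strategies, give complexity results for general payoffs, and solve the example above. We instead fix the congestion game and estimate its value for arbitrary key structures and numbers of routes.

\paragraph{Correlations in networks}
Finner's inequality \cite{Fin92} is a standard constraint on the outputs of parties with independent sources \cite{RWB19}. Steudel and Ay \cite{SA15} infer common ancestors from strong correlations using entropy. In our game, Finner's inequality gives a lower bound in terms of the fractional cover number, which can be smaller than $\rho$ by a factor $\Theta(\log h)$. For a fixed $H$, the bare limit $R_H(m)\to\rho$ can also be obtained by applying it to every subset of agents and taking a union bound. Our argument needs no such union bound, and gives an error that depends only on $h$ and $m/\rho$.

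\paragraph{Agreement without communication}
Mossel and O'Donnell \cite{MO05} show that majority voting helps many parties extract a common bit from noisy copies of a string. Bogdanov and Mossel \cite{BM11}, and Chan, Mossel and Neeman \cite{CMN12}, study how many bits or symbols two parties can agree on. In the binary case, noise $\e$ permits agreement on about $1/\e$ bits, and a similar scale appears in Theorem~\ref{thm:cohesive}. These papers maximize the probability of unanimity under independent noise. Here the missing keys form an arbitrary fixed pattern, and the objective is the number of distinct outputs.

\paragraph{Borrowed tools}
The flow decomposition in Lemma~\ref{lem:reduce} is familiar from multiroute flows \cite{Kis96}. The shift argument in Lemma~\ref{lem:vote} follows the analysis of noisy maxima in differential privacy \cite{DR14}. In Lemma~\ref{lem:attr}, revealing coordinates in turn is modeled on the chain-rule proof of Shearer's inequality, and the weights are a variant of the Hellinger process \cite{JS03}.

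\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\Delta X$ for the set of distributions on $X$. For $K\subseteq[L]$ and $x\in\mathbb{R}^L$, let $\comp K=[L]\setminus K$ and $x(K)=\sum_{i\in K}x_i$. For real $z>0$, let $\emn{m}{z}=m(1-(1-1/m)^z)$. All functions and events are assumed measurable.

\subsection{The model}
{\bf The game\ }
The graph $G=(V,E,s,t)$ is a directed acyclic multigraph in which every edge lies on an $s$--$t$ path. Its minimum $s$--$t$ cut has $m_c\ge1$ edges. The agents choose paths $a=(a_1,\dots,a_n)$, viewed as edge sets, and the interceptors choose $d\in E^k$. For $p\subseteq E$, put $c_d(p)=|p|+\alpha|\{l:d_l\in p\}|$. The cost $C(a,d)$ is
\[
c_d\Bigl(\bigcup_j a_j\Bigr)\quad\text{(SUM)}\qquad\text{or}\qquad\max_j c_d(a_j)\quad\text{(MAX)}.
\]
For a random tuple $a$, let $F(a)=\max_d\E\,C(a,d)$.
\\\\
{\bf The keys\ }
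The keys $\omega_1,\dots,\omega_L$ are independent, uniform on $[0,1]$, and hidden from the interceptors. A key structure is a tuple $H=(K_1,\dots,K_n)$ of nonempty subsets of $[L]$, and $h=\max_i|\{j:i\in K_j\}|$. A function or event is {\it determined by $K$} if it depends only on $(\omega_i)_{i\in K}$. In an {\it $H$-strategy}, each $a_j$ is determined by $K_j$. Private randomness needs no separate treatment, as it can be taken from reserved digits of a key.

\begin{definition}
The PoU of the key structure $H$ is
\[
r(G,H,k,C,\alpha)=\frac{\inf\{F(a):a\text{ is an $H$-strategy}\}}{\min\{F(a):a\text{ has an arbitrary joint distribution}\}}.
\]
\end{definition}

\noindent{\bf Routes\ }
An {\it $m$-route strategy} is a tuple of functions $a_j$ with values in $[m]$, where $a_j$ is determined by $K_j$. Route $v$ is {\it used} if $a_j=v$ for some $j$. The {\it exposure} of the strategy is $q=\max_v\Pr(v\text{ is used})$, which is at least $1/m$. We define $R_H(m)$ as the infimum of $mq$ over all $m$-route strategies.
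\\\\
{\bf Cover numbers\ }
The cover number $\rho=\rho(H)$ is the least size of a set of keys that meets every $K_j$. The fractional cover number $\rho^*$ is the least value of $x([L])$ over $x\ge0$ with $x(K_j)\ge1$ for all $j$. We have $n/h\le\rho^*\le\rho\le n$.

\begin{definition}
A set $J$ of agents is $\e$-cohesive if some $\pi\in\Delta[L]$ satisfies $\pi(\comp{K_j})\le\e$ for all $j\in J$. The least number of $\e$-cohesive sets that partition $[n]$ is denoted $\rho_\e$.
\end{definition}

Note that $\rho_\e\le\rho_0=\rho$. If $J$ is $\e$-cohesive and $\e\le1/2$, then $|J|/2\le\sum_{j\in J}\pi(K_j)\le h$. Hence
\begin{equation}\label{eq:size}
|J|\le2h\qquad\text{and}\qquad n\le2h\rho_\e\qquad(\e\le1/2).
\end{equation}

\subsection{General lemmas}
The following lemmas are proved in Appendix~\ref{app:lemmas}. The first one shows that $R_H(m)$ is the limiting PoU, as claimed in the introduction.

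\begin{lemma}\label{lem:reduce}
For both costs, and for all $G$, $H$, $k\ge1$ and $\alpha>0$,
\[
r(G,H,k,C,\alpha)\le\max_{i\le m_c}R_H(i),\qquad\lim_{\alpha\to\infty}r(G,H,k,C,\alpha)=R_H(m_c).
\]
\end{lemma}

The second one records what cover strategies and Finner's inequality give directly.

\begin{lemma}\label{lem:finner}
$\emn{m}{\rho^*}\le R_H(m)\le\emn{m}{\rho}\le\min(m,\rho)$.
\end{lemma}

The third one is our main tool. The order of its quantifiers matters: $\pi$ and $x$ are chosen before $K$ and $B$.

\begin{lemma}[Attribution]\label{lem:attr}
Let $0<q\le1$, and let $A\subseteq[0,1]^L$ satisfy $\Pr(A)\le q$. There are a random distribution $\pi=\pi^\omega\in\Delta[L]$ and a fixed vector $x\ge0$ with $x([L])\le q$ such that the following holds. For every $K\subseteq[L]$, every event $B\subseteq A$ determined by $K$, and every $\e\in(0,1]$,
\[
\Pr\bigl(B\cap\{\pi(\comp K)\ge\e\}\bigr)\le9q^{\e/18}\bigl(\Pr(B)+x(K)\bigr).
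\]
\end{lemma}

The last one supplies the strategies that beat covers.

\begin{lemma}[Voting]\label{lem:vote}
Let $\delta\in(0,1]$, and let $\ell\ge1$ be an integer. Suppose that in some list of $N$ keys, with repetitions allowed, each agent of a set $J$ lacks at most $\ell$ entries. If
\[
N\ge1800\,\ell^2\delta^{-2}\ln(2m/\delta),
\]
then the agents in $J$ have an $m$-route strategy with exposure at most $(1+\delta)/m$.
\end{lemma}

\section{Exact Covers}\label{sec:exact}
The proofs for this section are in Appendix~\ref{app:exact}.

\subsection{Large mincuts}
Applying Lemma~\ref{lem:attr} to each route turns a strategy into a random partial cover.

\begin{lemma}\label{lem:round}
Consider an $m$-route strategy with exposure $q<1$, and put $R=mq$. There is a fixed vector $x\ge0$ with $x([L])\le R$ for which the following hold.
\begin{enumerate}
\item There are random distributions $\pi_1,\dots,\pi_m\in\Delta[L]$ such that, for all $j$ and all $\e\in(0,1]$,
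\[
\Pr\bigl(\pi_{a_j}(\comp{K_j})\ge\e\bigr)\le9q^{\e/18}(1+x(K_j)).
\]
\item There is a random set $T$ of keys with $\E|T|\le R$ such that, for all $j$,
\[
\Pr(T\cap K_j=\emptyset)\le\frac{162}{\ln(1/q)}(1+x(K_j)).
\]
\end{enumerate}
\end{lemma}

Completing $T$ to a cover gives the lower bound in the next theorem. Voting shows that its dependence on $h$ has the right order.

\begin{theorem}\label{thm:limit}
\begin{enumerate}
\item (Convergence) For every $H$ and every $m>\rho$,
\[
\Bigl(1-\frac{324h}{\ln(m/\rho)}\Bigr)\rho\le R_H(m)\le\rho .
\]
In particular, $\lim_{m\to\infty}R_H(m)=\rho$.
\item (Sharpness) For every $h$ there is a key structure with $h$ holders per key and $\rho=2$ such that, for all $\delta\in(0,1]$, we have $R_H(m)\le1+\delta$ whenever $\ln(2m/\delta)\le\delta^2h/1800$.
\end{enumerate}
\end{theorem}

For fixed $h$, a mincut linear in $n$ already brings $R_H(m)$ close to $\rho$. Known facts about covers therefore carry over to the game.

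\begin{corollary}\label{cor:hard}
\begin{enumerate}
\item Let $h\le2$ and $m>n$, and let $\nu$ be the largest number of disjoint pairs of agents that share a key. Then $R_H(m)=(1-O(1/\ln(m/n)))(n-\nu)$.
\item Fix a large enough bound $h$ on the number of holders of a key. Given $H$, and $m$ in unary, $R_H(m)$ can be approximated in polynomial time within a factor $1+\ln h$. Approximating it within a factor $\ln h-O(\ln\ln h)$ is NP-hard.
\end{enumerate}
\end{corollary}

\subsection{Mincuts of size at least $n$}
When $m\ge n$, the cover strategy achieves $\emn{m}{\rho}\ge(1-1/e)\rho$. So $\rho/R_H(m)$ is its approximation ratio, up to a constant factor. We bound this ratio from above by repeating the rounding of Lemma~\ref{lem:round}. For the bound from below, we use one agent for each way of lacking $\ell$ out of $N$ keys.

\begin{theorem}\label{thm:gap}
There are absolute constants $c_1,c_2>0$ such that, for all $n\ge1$ and $m\ge\max(n,16)$,
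\[
c_1\Bigl(1+\frac{\ln n}{\ln\ln m}\Bigr)\le\sup_H\frac{\rho(H)}{R_H(m)}\le c_2\Bigl(1+\frac{\ln n}{\ln\ln m}\Bigr),
\]
where $H$ ranges over the key structures on $n$ agents.
\end{theorem}

\begin{remark}\label{rem:small}
For $m<n$ the relevant ratio is $\min(m,\rho)/R_H(m)$, and we do not determine its worst-case order. For large $n$, the same proof places it between $\Omega(\min(m,\ln n/\ln\ln n))$ and $O(\min(m,\ln n/\ln\ln\ln n))$.
\end{remark}

\section{Approximate Covers}\label{sec:approx}
The proofs for this section are in Appendix~\ref{app:approx}.

Theorem~\ref{thm:gap} concerns the worst key structure. We now turn to a given one. A sufficiently cohesive group can vote, and then exposes each route about as little as a single agent does. Conversely, by Lemma~\ref{lem:round}, the agents who meet on one route form a cohesive group, with few exceptions.

\begin{theorem}\label{thm:cohesive}
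Let $H$ be any key structure, $\e\in(0,1/2]$ and $\delta\in(0,1)$.
\begin{enumerate}
\item (Upper bound) If $\ln\dfrac{2m}{\delta}\le\dfrac{\delta^2}{10^5\,\e\ln(4h)}$, then $R_H(m)\le(1+\delta)\rho_\e$.
\item (Lower bound) If $\ln\dfrac{m}{\rho_\e}\ge\dfrac{18\ln(27h/\delta)}{\e}$, then $R_H(m)\ge(1-\delta)\rho_\e$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sandwich}
Let $\delta\in(0,1)$ and $m\ge(27n/\delta)^{72}$. Every key structure on $n$ agents satisfies $(1-\delta)\rho_{\e_1}\le R_H(m)\le(1+\delta)\rho_{\e_2}$, where
\[
\e_1=\frac{36\ln(27h/\delta)}{\ln m},\qquad\e_2=\frac{\delta^2}{10^5\ln(4h)\ln(2m/\delta)}.
\]
\end{corollary}

For fixed $\delta$, the ratio $\e_1/\e_2$ is $O(\log^2 2h)$, regardless of $m$. The corollary locates $R_H(m)$ up to this change of scale. It does not assert that $\rho_{\e_1}$ and $\rho_{\e_2}$ are close.

\appendix

\section{Proofs of General Lemmas}\label{app:lemmas}

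\begin{proof}[of Lemma \ref{lem:reduce}]
Put $\lambda=k\alpha$, and let $\mathrm{OPT}$ be the denominator of $r$. Under either cost, sending all agents along $a_1$ does not increase the cost. Hence $\mathrm{OPT}=\sum_ef_e+\lambda\max_ef_e$, where $f$ is the vector of edge marginals of an optimal random path.

The flow $z=f/\max_ef_e$ respects unit capacities, and its value $|z|=1/\max_ef_e$ satisfies $\lambda+\sum_ez_e=|z|\cdot\mathrm{OPT}$. By integrality of the flow polytope, $z$ is a convex combination of $0$--$1$ flows. So one of them, with value $i$ and with $S$ edges, satisfies $\lambda+S\le i\cdot\mathrm{OPT}$. This forces $i\ge1$, and the flow consists of $i\le m_c$ edge-disjoint paths. Play an $i$-route strategy with exposure $q$ on these paths. Each of their edges is used with probability at most $q$, so the SUM cost is at most $q(S+\lambda)\le iq\cdot\mathrm{OPT}$. The MAX cost never exceeds the SUM cost. This proves the first claim.

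Now let $m=m_c$ and $b=R_H(m)/m$. Playing on $m$ edge-disjoint paths shows that the numerator of $r$ is at most $b(|E|+\lambda)$. Conversely, fix a minimum cut, and replace each path of an $H$-strategy by its first edge in the cut. The result is an $m$-route strategy, so some edge is used with probability at least $b$. If all interceptors choose that edge, both costs are at least $b\lambda$ in expectation. The same two arguments give $\lambda/m\le\mathrm{OPT}\le(|E|+\lambda)/m$. Letting $\lambda\to\infty$ proves the second claim.
\qed\end{proof}

\begin{proof}[of Lemma \ref{lem:finner}]
Let each key of a minimum cover select a uniform route, and let each agent follow one such key that it holds. The exposure is at most $1-(1-1/m)^\rho$, which gives the upper bounds.

Finner's inequality \cite{Fin92} states the following for events. If $B_j$ is determined by $K_j$, and $y\ge0$ satisfies $\sum_{j:i\in K_j}y_j\le1$ for every $i$, then $\Pr(\bigcap_jB_j)\le\prod_j\Pr(B_j)^{y_j}$. By linear programming duality, there is such a $y$ with $\sum_jy_j=\rho^*$. For any $m$-route strategy, some route $v$ has $\sum_jy_j\Pr(a_j=v)\ge\rho^*/m$. By the weighted AM--GM inequality,
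\[
\Pr(v\text{ is not used})\le\prod_j\bigl(1-\Pr(a_j=v)\bigr)^{y_j}\le(1-1/m)^{\rho^*}.
\]
This gives the lower bound.
\qed\end{proof}

\begin{proof}[of Lemma \ref{lem:attr}]
If $q>1/12$, then $9q^{\e/18}>1$, and any $\pi$ works with $x=0$. So assume that $Q:=1/(2q)\ge6$. Enlarge $A$, if necessary, so that $\Pr(A)=q$.

\paragraph{Likelihood ratios}
Let $\E_i$ denote integration over $\omega_i$ alone. Define
\[
D=\tfrac12+Q\,1_A,\qquad M_i=\E_{i+1}\cdots\E_L D,\qquad\xi_i=M_i/M_{i-1}.
\]
Then $M_0=1$, $M_L=D$ and $1/2\le M_i\le Q+1/2$. Thus $\xi_i$ is bounded and bounded away from $0$. It depends only on $\omega_1,\dots,\omega_i$, and we have $\E_i\xi_i=1$ and $\prod_i\xi_i=D$.

We use the following observation. Suppose that each $\zeta_i\ge0$ depends only on $\omega_1,\dots,\omega_i$ and satisfies $\E_i\zeta_i\le1$. If $B$ is determined by $K$, then
\begin{equation}\label{eq:fresh}
\E\Bigl[1_B\prod_{i\notin K}\zeta_i\Bigr]\le\Pr(B).
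\end{equation}
To see this, fix the coordinates in $K$ and integrate out the others in decreasing order of index.

\paragraph{The distribution $\pi$}
Define the nonnegative quantities
\[
g_i=\ln\frac{1+\xi_i}{2\sqrt{\xi_i}},\qquad\gamma_i=\E_i\frac{(\xi_i-1)^2}{2(1+\xi_i)},\qquad w_i=g_i+\gamma_i,\qquad W=\sum_iw_i .
\]
Let $\pi=w/W$ when $W>0$, and let $\pi$ be uniform otherwise. We have
\[
\xi_i^{1/2}e^{g_i}=\frac{1+\xi_i}{2},\qquad
\xi_i^{1/2}e^{-g_i}=\frac{2\xi_i}{1+\xi_i}=\frac{1+\xi_i}{2}-\frac{(\xi_i-1)^2}{2(1+\xi_i)},
\]
and $\xi_i^{3/2}e^{-g_i}=2\xi_i-2\xi_i/(1+\xi_i)$. Under $\E_i$, these three expressions have means $1$, $1-\gamma_i$ and $1+\gamma_i$, respectively. H\"older's inequality for the first two, with weights $2/3$ and $1/3$, gives $\E_i[\xi_i^{1/2}e^{g_i/3}]\le(1-\gamma_i)^{1/3}\le e^{-\gamma_i/3}$. Also, $1+\gamma_i\le e^{\gamma_i}$. Since $\gamma_i$ does not depend on $\omega_i$, we obtain
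\begin{equation}\label{eq:two}
\E_i\bigl[\xi_i^{1/2}e^{w_i/3}\bigr]\le1,\qquad\E_i\bigl[\xi_i^{3/2}e^{-w_i}\bigr]\le1 .
\end{equation}

\paragraph{The vector $x$}
Let $A_0=A\cap\{W<\frac14\ln Q\}$. Apply (\ref{eq:fresh}) to the whole space, with $K=\emptyset$ and the second inequality of (\ref{eq:two}). This gives $\E[D^{3/2}e^{-W}]\le1$. The integrand is at least $Q^{5/4}$ on $A_0$, so $\Pr(A_0)\le Q^{-5/4}$.

Write $1_{A_0}=\Pr(A_0)+\sum_i\phi_i$, where
\[
\phi_i=\E_{i+1}\cdots\E_L1_{A_0}-\E_i\cdots\E_L1_{A_0}.
\]
These martingale differences are orthogonal and satisfy $\E_i\phi_i=0$. In particular, $\sum_i\E\phi_i^2\le Q^{-5/4}$. Next let $\kappa_i=-\E\ln\xi_i$. Jensen's inequality gives $\kappa_i\ge0$, and $\sum_i\kappa_i=-\E\ln D\le\ln2$. Put
\[
x_i'=\tfrac14Q^{1/4}\,\E\phi_i^2,\qquad x_i''=\tfrac12q\kappa_i,\qquad x=x'+x''.
\]
Each of $x'$ and $x''$ has total mass at most $q/2$.

\paragraph{The estimate}
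Fix $K$, $B$ and $\e$ as in the statement. Let
\[
\theta=Q^{\e/18},\qquad X=\prod_{i\in K}\xi_i,\qquad Y=\prod_{i\notin K}\xi_i .
\]
Then $1\le\theta\le Q^{1/8}$ and $XY=D$. We split the event $B\cap\{\pi(\comp K)\ge\e\}$ into three parts.

{\it Part 1: $A_0$ occurs.} For $i\notin K$, integrating over $\omega_i$ first shows that $\E[1_B\phi_i]=0$. By Cauchy--Schwarz, orthogonality and AM--GM,
\begin{align*}
\Pr(B\cap A_0)&=\Pr(B)\Pr(A_0)+\E\Bigl[1_B\sum_{i\in K}\phi_i\Bigr]\\
&\le Q^{-5/4}\Pr(B)+2Q^{-1/8}\sqrt{\Pr(B)\,x'(K)}\ \le\ \frac{2\Pr(B)+x'(K)}{\theta}.
\end{align*}

{\it Part 2: $A_0$ does not occur, and $Y\ge1/\theta$.} Since $B\subseteq A$, here $w(\comp K)\ge\e W\ge\frac\e4\ln Q$. Therefore
\[
Y^{1/2}e^{w(\comp K)/3}\ge\theta^{-1/2}Q^{\e/12}=\theta .
\]
By (\ref{eq:fresh}) and the first inequality of (\ref{eq:two}), $\E[1_BY^{1/2}e^{w(\comp K)/3}]\le\Pr(B)$. So this part has probability at most $\Pr(B)/\theta$.

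{\it Part 3: $A_0$ does not occur, and $Y<1/\theta$.} Since $D\ge Q$ on $B$, here $X\ge Q\theta\ge6$. Integrating in decreasing order of index gives $\E X=1$, so $\E[X-1-\ln X]=\kappa(K)$. The function $z-1-\ln z$ is nonnegative, and it is at least $z/2$ for $z\ge6$. By Markov's inequality, this part has probability at most
\[
\frac{2\kappa(K)}{Q\theta}=\frac{8x''(K)}{\theta}.
\]

The three parts sum to at most $8(\Pr(B)+x(K))/\theta$. Finally, $8/\theta=8(2q)^{\e/18}\le9q^{\e/18}$.
\qed\end{proof}

\begin{proof}[of Lemma \ref{lem:vote}]
The case $m=1$ is trivial, so let $m\ge2$. For $l\in[N]$ and $v\in[m]$, let $b_{l,v}$ be a binary digit of the $l$-th key in the list. Use different digits for different pairs $(l,v)$, so that these are independent fair bits. The totals $Z_v=\sum_lb_{l,v}$ are independent and have distribution $\mathrm{Bin}(N,1/2)$. Agent $j$ adds up only the entries that it holds, obtains $Z_v^j\in[Z_v-\ell,Z_v]$, and takes the first route that maximizes $Z_v^j$.

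Fix $v$, and let $U=1+\max_{u\ne v}Z_u$, which is independent of $Z_v$. The event $Z_v\ge U$ says that $v$ is the unique maximizer of the totals. By symmetry, it has probability at most $1/m$. If $v$ is used, then $Z_v\ge\max_{u\ne v}Z_u-\ell$, and hence $Z_v+2\ell\ge U$.

Let $\eta=\delta/(30\ell)$, so that the hypothesis reads $N\ge2\eta^{-2}\ln(2m/\delta)$. By Hoeffding's inequality,
\[
\Pr\bigl(Z_v>(1+\eta)N/2\bigr)\le e^{-\eta^2N/2}\le\frac{\delta}{2m}.
\]
For an integer $z\ge0$ with $z+1\le(1+2\eta)N/2$, we have
\[
\frac{\Pr(Z_v=z)}{\Pr(Z_v=z+1)}=\frac{z+1}{N-z}\le\frac{1+2\eta}{1-2\eta}\le e^{5\eta}.
\]
The hypothesis also implies $2\ell\le\eta N/2$. So every integer $0\le z\le(1+\eta)N/2$ satisfies
\[
\Pr(Z_v=z)\le e^{10\ell\eta}\Pr(Z_v=z+2\ell)\le(1+\delta/2)\Pr(Z_v=z+2\ell),
\]
where we used $e^{\delta/3}\le1+\delta/2$. Conditioning on $U$ and summing over $z$ gives
\[
\Pr(v\text{ is used})\le\frac{\delta}{2m}+\Bigl(1+\frac\delta2\Bigr)\Pr(Z_v\ge U)\le\frac{1+\delta}{m}.
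\]
This holds for every $v$.
\qed\end{proof}

\section{Omitted Proofs in Section \ref{sec:exact}}\label{app:exact}

\begin{proof}[of Lemma \ref{lem:round}]
Apply Lemma~\ref{lem:attr} to the event $A_v$ that route $v$ is used, obtaining $\pi_v$ and $x^v$. Let $x=\sum_vx^v$, so that $x([L])\le mq$. The event $\{a_j=v\}$ is contained in $A_v$ and is determined by $K_j$. Therefore
\[
\Pr\bigl(a_j=v,\ \pi_v(\comp{K_j})\ge\e\bigr)\le9q^{\e/18}\bigl(\Pr(a_j=v)+x^v(K_j)\bigr).
\]
Summing over $v$ proves Item 1.

For Item 2, sample $\omega$, draw one key from $\pi_v$ for each used route $v$, and let $T$ be the set of keys drawn. Then $\E|T|\le\sum_v\Pr(A_v)\le R$. Route $a_j$ is always used, so
\[
\Pr(T\cap K_j=\emptyset)\le\E\,\pi_{a_j}(\comp{K_j})\le(1+x(K_j))\int_0^19q^{\e/18}\,d\e .
\]
The integral is at most $162/\ln(1/q)$.
\qed\end{proof}

\begin{proof}[of Theorem \ref{thm:limit}]
The upper bound in Item 1 is part of Lemma~\ref{lem:finner}. For the lower bound, take any $m$-route strategy, with exposure $q$, and put $R=mq$. We may assume that $R\le\rho$, so $q\le\rho/m<1$. Take $T$ from Lemma~\ref{lem:round}, and add one key for each agent that it misses. The result is a cover. Since $n\le h\rho$ and $\sum_jx(K_j)\le hR\le h\rho$, taking expectations gives
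\[
\rho\le R+\frac{162}{\ln(1/q)}\sum_j(1+x(K_j))\le R+\frac{324h\rho}{\ln(m/\rho)}.
\]

For Item 2, take $h+1$ agents and $h+1$ keys, and let agent $j$ hold every key except key $j$. No single key is a cover, and any two keys are, so $\rho=2$. Apply Lemma~\ref{lem:vote} with $N=h+1$ and $\ell=1$.
\qed\end{proof}

\begin{proof}[of Corollary \ref{cor:hard}]
The number $\rho$ is the least number of parts in a partition of the agents into groups that each have a common key. For $h\le2$ the parts are pairs and singletons, so $\rho=n-\nu$. Item 1 now follows from Theorem~\ref{thm:limit}.

For Item 2, the greedy algorithm finds a cover of size $g\le(1+\ln h)\rho^*$ \cite{Lov75}. The ratio $\emn{m}{z}/z$ is nonincreasing in $z>0$, so Lemma~\ref{lem:finner} gives
\[
\frac{\emn{m}{g}}{1+\ln h}\le\emn{m}{\rho^*}\le R_H(m)\le\emn{m}{g}.
\]
Trevisan \cite{Tre01} proves that set cover with sets of size at most $h$ is NP-hard to approximate within $\ln h-O(\ln\ln h)$. View the elements of such an instance as agents and its sets as keys, and put $m=nh^{324h}$, which is linear in $n$. By Theorem~\ref{thm:limit}, $(1-1/\ln h)\rho\le R_H(m)\le\rho$. The hardness factor thus decreases by at most $1$.
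\qed\end{proof}

\begin{proof}[of Theorem \ref{thm:gap} and Remark \ref{rem:small}]
{\it Upper bound.} Take any $m$-route strategy, with exposure $q$. Put $R=mq\ge1$ and $\Lambda=\ln(1/q)=\ln(m/R)$. If $R\ge n$, then $\rho\le R$. If $\Lambda\le162^2$, then $\rho\le n\le m=e^\Lambda R=O(R)$. So assume that $R<n$ and $\Lambda>162^2$.

Take $T$ and $x$ from Lemma~\ref{lem:round}. Add each key $i$ to $T$ independently with probability $1-e^{-x_i}$, and call the result $T'$. Then $\E|T'|\le2R$, and for every $j$,
\[
\Pr(T'\cap K_j=\emptyset)\le\frac{162}{\Lambda}(1+x(K_j))e^{-x(K_j)}\le\frac{162}{\Lambda}\le\Lambda^{-1/2}.
\]
Form the union of $u=\lceil2\ln(n/R)/\ln\Lambda\rceil$ independent copies of $T'$, and add one key for each agent that is still missed. This is a cover, so
\begin{equation}\label{eq:gap}
\rho\le2Ru+n\Lambda^{-u/2}\le R\Bigl(3+\frac{4\ln(n/R)}{\ln\Lambda}\Bigr).
\end{equation}
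Since $1\le R<n\le m$, we have
\[
\frac{\ln(n/R)}{\ln n}=1-\frac{\ln R}{\ln n}\le1-\frac{\ln R}{\ln m}=\frac{\Lambda}{\ln m}.
\]
The function $z/\ln z$ increases for $z\ge e$, and $e\le\Lambda\le\ln m$. Hence
\[
\frac{\ln(n/R)}{\ln\Lambda}\le\frac{\ln n}{\ln m}\cdot\frac{\Lambda}{\ln\Lambda}\le\frac{\ln n}{\ln\ln m}.
\]
Together with (\ref{eq:gap}), this proves the upper bound.

{\it Lower bound.} Let
\[
N=\lceil1800(\ln m)^2\ln(2m)\rceil,\qquad\ell=\lfloor\ln n/\ln N\rfloor .
\]
Then $\ell\le\ln m<N$ and $\binom N\ell\le N^\ell\le n$. Take $N$ keys. For each set of $\ell$ keys, create an agent that lacks exactly those keys, and give all keys to the remaining agents. A set of keys is a cover if and only if it has more than $\ell$ elements, so $\rho=\ell+1$. If $\ell=0$, then $R_H(m)=1$. Otherwise, Lemma~\ref{lem:vote} with $\delta=1$ gives $R_H(m)\le2$. In both cases,
\[
\frac{\rho}{R_H(m)}\ge\frac{\ell+1}{2}\ge\frac12\max\Bigl(1,\frac{\ln n}{\ln N}\Bigr).
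\]
As $\ln N=O(\ln\ln m)$ for $m\ge16$, the lower bound follows.

{\it The case $m<n$.} Let $n$ be large. The structure just built for $n$ routes also satisfies $R_H(m)\le2$ for every $m<n$, by Lemma~\ref{lem:vote}. This gives the lower bound in Remark~\ref{rem:small}. For the upper bound, every strategy satisfies $\min(m,\rho)/R\le e^\Lambda\le m$. This suffices when $\Lambda\le\frac12\ln\ln n$. For larger $\Lambda$ we apply (\ref{eq:gap}), whose derivation did not use $m\ge n$.
\qed\end{proof}

\section{Omitted Proofs in Section \ref{sec:approx}}\label{app:approx}

\begin{proof}[of Theorem \ref{thm:cohesive}]
For Item 1, let $J$ be an $\e$-cohesive set with distribution $\pi$. Put
\[
\ell=\lceil\log_2(4h)\rceil\le3\ln(4h),\qquad N=\lceil1800\,\ell^2\delta^{-2}\ln(2m/\delta)\rceil .
\]
By the hypothesis,
\[
\frac{eN\e}{\ell}\le2000e\,\ell\,\e\,\delta^{-2}\ln(2m/\delta)\le\frac{6000e}{10^5}<\frac12 .
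\]
Draw a list of $N$ keys independently from $\pi$. A given agent of $J$ lacks at least $\ell$ entries with probability at most
\[
\binom N\ell\e^\ell\le\Bigl(\frac{eN\e}{\ell}\Bigr)^\ell\le2^{-\ell}\le\frac1{4h}.
\]
By (\ref{eq:size}) we have $|J|\le2h$, so some list is good for all of $J$. Fix such a list. Lemma~\ref{lem:vote} gives $J$ a strategy with exposure at most $(1+\delta)/m$. Do this for each part of an optimal partition. By a union bound, the whole team has exposure at most $(1+\delta)\rho_\e/m$.

For Item 2, take any $m$-route strategy, with exposure $q$, and put $R=mq$. We may assume that $R\le\rho_\e$. Then $q\le\rho_\e/m<1$, and the hypothesis gives $27hq^{\e/18}\le\delta$. Take $\pi_1,\dots,\pi_m$ and $x$ from Lemma~\ref{lem:round}. Call agent $j$ {\it exceptional} at $\omega$ if $\pi_{a_j}(\comp{K_j})\ge\e$.

At every $\omega$, the non-exceptional agents on route $v$ form an $\e$-cohesive set, as witnessed by $\pi_v$. Each exceptional agent forms a cohesive set by itself. So $\rho_\e$ is at most the number of used routes plus the number of exceptional agents. Taking expectations, and using (\ref{eq:size}) and $\sum_jx(K_j)\le hR$, we get
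\[
\rho_\e\le R+9q^{\e/18}(n+hR)\le R+27hq^{\e/18}\rho_\e\le R+\delta\rho_\e .
\]
Thus $R\ge(1-\delta)\rho_\e$.
\qed\end{proof}

\begin{proof}[of Corollary \ref{cor:sandwich}]
Since $h\le n$, the assumption on $m$ gives $\e_1\le1/2$. It also gives $n\le\sqrt m$, so
\[
\ln\frac{m}{\rho_{\e_1}}\ge\frac12\ln m=\frac{18\ln(27h/\delta)}{\e_1}.
\]
Hence Item 2 of Theorem~\ref{thm:cohesive} applies to $\e_1$. The number $\e_2$ is less than $1/2$ and satisfies the hypothesis of Item 1 with equality.
\qed\end{proof}

\end{document}
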